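# Graph Linear Programming Is Undecidable for Linear Equations: Tight Limits in Formal Verification of Message-Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sälzer and Lange proved that graph-classifier Message Passing Neural Networks (MPNN) cannot be verified formally. Their proof rests on the undecidability of Graph Linear Programming (GLP), which asks for a labelled graph satisfying conjunctions and disjunctions of linear inequalities. We show that neither disjunctions nor inequalities are needed. No algorithm decides whether a system of linear *equations* in real node labels, their neighbourhood sums and their global sums is solvable on some finite graph. This holds even on disjoint unions of paths, and for a fixed system in which only one constant varies. We then classify all fragments of GLP obtained by forbidding disjunctions (and possibly also inequalities), constant terms at the nodes, or global constraints. As consequences, output reachability is undecidable for one-layer networks with any of the standard activation functions, for a single convex ReLU layer, and for linear rational spectral filters on graphs without labels.

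## 1 Introduction

Graph Neural Networks (GNN) accept inputs of any size and shape. A global safety guarantee for a GNN therefore quantifies over infinitely many graphs as well as over their labels. Sälzer & Lange (2023) showed that such guarantees cannot be obtained automatically: *output reachability properties* (ORP) of graph-classifier MPNN are undecidable, and so are *adversarial robustness properties* (ARP). For this purpose they introduced *Graph Linear Programming* (GLP). A graph linear program constrains the labels around each node and the sum of all labels, and it asks whether any graph complies.

Despite its name, GLP is much more expressive than linear programming, because it has disjunction. The undecidability proof uses disjunctions throughout, first to make labels Boolean and then to reason about them. The resulting networks need nested, non-convex ReLU gadgets. Sälzer & Lange accordingly claim their theorem only for models at least as expressive as theirs. They leave spectral-based models open and name tight bounds as a goal. One could thus hope that verification becomes possible once the logic is removed and only linear algebra is left.

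This work shows that it does not. GLP is undecidable when every constraint is a linear equation, although on each single graph the problem is then solved by Gaussian elimination. The solutions on a graph form an affine space, so the labels cannot make discrete choices, and a different mechanism is needed. We store the unknowns of a Diophantine equation in the lengths of several paths. Global sums see all paths only at once. Nevertheless, the length of each individual path *and its square* can be recovered from them linearly, as a consequence of the non-vanishing of Dirichlet $L$-values.

We also show that the result is tight. Linear equations become decidable if either the global constraints or the constant terms at the nodes are removed. Linear inequalities remain undecidable in both cases.

Sect. 2 fixes notation and Sect. 3 states the results. Sect. 4 and 5 contain the lower bounds and Sect. 6 the decision procedures, with three technical proofs deferred to App. A. Sect. 7 discusses the scope of the results.

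### 1.1 Related Work

The closest work is Sälzer & Lange (2023), whose reduction from Post's Correspondence Problem (PCP) uses one message-passing layer and graphs of degree 4. For graphs with Boolean colours, Benedikt et al. (2024) prove undecidability for GNN with global readout and for local GNN with ReLU. Kuusisto & Lutz (2026) survey the area. These undecidability proofs rely on discrete node colours, which are either part of the input or enforced by disjunctions. We know of no earlier undecidability result for GLP without disjunction.

On the positive side, verification is decidable for quantised GNN with readout (Chernobrovkin et al., 2025). Benedikt et al. (2026) prove decidability of a logic with local and global linear counting constraints over coloured graphs, provided that no constraint mixes the two kinds. Our programs do not mix them either. Theorem 1 shows that this separation does not help once labels are real numbers.

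Karimov et al. (2026) prove undecidability for another disjunction-free formalism, linear constraint loops, using the same standard Diophantine normal form as we do. Their proof uses integer variables and inequalities, and Theorem 1 has neither.

We borrow several tools. Lemma 4 is a variant of the classical independence results for cotangent values (Chowla, 1970; Hasse, 1971; Okada, 1981), and we prove it by the same character method. Sect. 5 uses the multipliers 2 and 1/3 to exclude cycles, an idea from Kari (1996), and the usual big-$M$ encoding of integer programming. Sect. 6 uses the description of graph eigenvalues by Estes (1992) and Salez (2015), and an edge-counting argument familiar from two-variable logics with counting.

## 2 Preliminaries

**Graphs and main eigenvalues.** Graphs are finite, non-empty and undirected. As in Sälzer & Lange (2023), loops are allowed, and a node with a loop counts once among its own neighbours. All witnesses that we construct are loop-free, so the results also hold if loops are forbidden.

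For a graph $G$ with node set $V$, let $A$ be its adjacency matrix, $\mathbf 1$ the all-ones vector and $d=A\mathbf 1$ the vector of degrees. Let $P_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace of $A$, and put $\mu(\lambda)=\|P_\lambda\mathbf 1\|^2$. The eigenvalue $\lambda$ is *main* if $\mu(\lambda)>0$ (cf. Rowlinson, 2007). The main eigenvalues are exactly the poles of the rational function
$$F_G(t)=\mathbf 1^{\top}(tI-A)^{-1}\mathbf 1=\sum_{\lambda\text{ main}}\frac{\mu(\lambda)}{t-\lambda}.$$
This function is additive over the components of $G$.

**Graph linear programs.** A labelling gives each variable $x_i$ a real value at each node, so we regard $x_i$ as a vector in $\mathbb R^V$. We write $\odot x_i=Ax_i$ and $\Sigma x_i=\mathbf 1^\top x_i$. A *graph linear program* has rational coefficients and consists of two parts.

- The *node condition* is built with $\wedge$ and $\vee$ from inequalities $\sum_i (a_ix_i+b_i\odot x_i)\le c$. It must hold at every node.
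- The *graph condition* is a conjunction of inequalities $\sum_i a_i\,\Sigma x_i\le c$.

A labelled graph satisfying both parts is a *model*. The problem GLP asks whether a given program has a model. We use nested terms such as $\odot\odot x$, $\Sigma\odot x$, or $f(\odot)x$ for a polynomial $f$. They abbreviate fresh variables defined by equations $x'=\odot x$.

**Fragments.** A program is

- *convex* if it contains no disjunction,
- *equational* if both of its conditions are conjunctions of equations,
- *local* if it has no graph condition,
- *homogeneous* if every constant $c$ in its node condition is 0.

**Networks and their verification.** A one-layer graph-classifier MPNN computes $N(G)=\mathit{read}\big(\sum_v \mathrm{comb}(x(v),\odot x(v))\big)$, where $x(v)$ is the label vector of $v$. An ORP states that some valid input yields a valid output. An ARP states that every valid input does. A class of properties is *formally verifiable* if it is decidable which of them hold. Complementing the output specification turns an ORP into the negation of an ARP, so we state our results for ORP only. Unless stated otherwise, all labelled graphs are valid inputs.

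## 3 Overview of Results

Our main result is that linear equations over an unknown graph define all recursively enumerable sets.

**Theorem 1 (Section 4).** *For every recursively enumerable set $E\subseteq\mathbb N$ there is an equational program $\mathcal L_E$ with a variable $y$ such that the values of $\Sigma y$ in the models of $\mathcal L_E$ are exactly the elements of $E$. All models have degree at most 2, and every element of $E$ is attained on a disjoint union of paths.*

Take an undecidable $E$ and add the graph equation $\Sigma y=n$. It follows that equational GLP is undecidable even if the constant $n$ is the only input.

A network checks an equation by testing a number for zero, and any activation function in common use can do that.

**Corollary 1.** *There are fixed rational matrices $B,C,H$ and a fixed rational vector $c$ with the following property. Let $\rho:\mathbb R\to\mathbb R_{\ge0}$ be any function that vanishes exactly at 0, and let*
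$$N(G)=\Big(\sum_{v}\sum_i\rho\big((Bx(v)+C\odot x(v)-c)_i\big),\ \ H\sum_v x(v)\Big).$$
*It is undecidable, given a rational vector $e$, whether $N(G)=(0,e)$ for some labelled graph $G$.*

If $\sigma$ is ReLU, leaky ReLU, softplus, GELU, SiLU or squaring, one can take $\rho(z)=\sigma(z)+\sigma(-z)-2\sigma(0)$. If $\sigma$ is tanh or the logistic function, one can take $\rho(z)=\sigma(1)-\sigma(-1)-\sigma(z+1)+\sigma(z-1)$. In each case $N$ consists of one layer of activations and a skip connection.

A spectral-based model with rational filters solves the node equations by itself. It then needs neither activations nor input labels.

**Corollary 2.** *There are fixed polynomials $Q,f_1,\dots,f_k\in\mathbb Q[t]$ for which the following is undecidable: given $e\in\mathbb Q^k$, is there an unlabelled graph such that $Q(A)$ is invertible and $\mathbf 1^\top f_i(A)Q(A)^{-1}\mathbf 1=e_i$ for all $i$?*

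The programs of Theorem 1 have a constant term in the node condition, and they have a graph condition. Inequalities can replace either of the two.

**Theorem 2 (Section 5).** *GLP is undecidable for (a) convex homogeneous programs and (b) convex local programs. Both statements remain true over graphs of degree at most 48.*

**Corollary 3.** *It is undecidable, given rational $B,C,c$, whether the network*
$$N(G)=\sum_v\sum_i\mathrm{ReLU}\big((Bx(v)+C\odot x(v)-c)_i\big)$$
*outputs 0 on some labelled graph.*

This is a restatement of Theorem 2(b). The network has a single ReLU layer and no readout network, and on each graph it is a convex function of the labels.

With equations alone, both ingredients are necessary.

**Theorem 3 (Section 6).** *GLP is decidable for (a) equational homogeneous programs and (b) equational local programs.*

A program that is both local and homogeneous is satisfied by the zero labelling. Table 1 shows the resulting classification.

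| | unrestricted | homogeneous | local | local and homogeneous |
|---|---|---|---|---|
| with disjunction | undecidable (Sälzer & Lange) | undecidable | undecidable | trivial |
| convex | undecidable | **undecidable** (Thm. 2a) | **undecidable** (Thm. 2b) | trivial |
| equational | **undecidable** (Thm. 1) | **decidable** (Thm. 3a) | **decidable** (Thm. 3b) | trivial |

*Table 1: The fragments of GLP. Undecidability propagates upwards and to the left.*

## 4 The Impossibility of Solving Linear Equations Over an Unknown Graph

The proof of Theorem 1 has three steps. First, one node equation gives the graph condition access to $F_G$ and its derivatives at chosen points. Second, on a union of paths, $F_G$ is essentially a sum of tangents. Third, these tangents can be separated according to the path lengths modulo a prime.

We begin with a standard normal form.

**Lemma 1.** *For every recursively enumerable $E\subseteq\mathbb N$ there is a finite system of equations*
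$$\sum_{j=1}^m\big(a_jn_j+b_jn_j^2\big)=c\tag{1}$$
*with integer coefficients such that $E$ is the set of first coordinates of its solutions in $\mathbb N^m$. One can assume that $p=2m+1$ is prime.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), $E$ is the set of first coordinates of the zeros over $\mathbb N$ of an integer polynomial. Move the negative terms to the other side and name all intermediate results. This leaves linear equations and equations $n_in_j=n_k$. Replace each of the latter by $n_l=n_i+n_j$ and $2n_k=n_l^2-n_i^2-n_j^2$, with $n_l$ fresh. Finally, add unused unknowns until $2m+1$ is prime. ∎

We fix such a system for the rest of this section.

### 4.1 From Linear Equations to Resolvents

For $a=1,\dots,m$ let $\omega_a=\pi a/p$ and $\theta_a=2\cos 2\omega_a$. Put
$$Q(t)=(t+2)\prod_{a=1}^m(t-\theta_a)^3 .$$
The Galois group of the $p$-th cyclotomic field permutes the $\theta_a$, so $Q\in\mathbb Q[t]$. Apart from abbreviations and the definition of $y$, the node condition of $\mathcal L_E$ is the single equation
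$$Q(\odot)\,z=1.\tag{2}$$

Equation (2) says that $Q(\lambda)P_\lambda z=P_\lambda\mathbf 1$ for every eigenvalue $\lambda$. It is therefore solvable exactly if no root of $Q$ is a main eigenvalue. We call such graphs *admissible*. On an admissible graph, every solution $z$ satisfies
$$S_i(G):=\Sigma\odot^iz=\sum_{\lambda\text{ main}}\mu(\lambda)\frac{\lambda^i}{Q(\lambda)}.\tag{3}$$
Thus $S_i(G)$ does not depend on the solution. It is rational, because a solvable rational linear system has a rational solution.

We call a real function on a class of admissible graphs *readable* on that class if it is a linear combination of $S_0,\dots,S_{3m+3}$ with fixed real coefficients. If the function is rational-valued, the coefficients can be chosen rational: apply a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that fixes 1 to the identity. So on that class, *a graph equation can prescribe the value of any rational-valued readable function.*

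**Lemma 2.** *The following are readable on the class of all admissible graphs: $|V|$, $\sum_vd(v)$, $\sum_vd(v)^2$, $F_G(-2)$, and the derivatives $F_G^{(k)}(\theta_a)$ for $0\le k\le 2$ and $1\le a\le m$.*

*Proof.* Up to a constant factor, each of them equals $\sum_{\lambda\text{ main}}\mu(\lambda)g(\lambda)$, where $g(t)$ is one of $1$, $t$, $t^2$, $(t+2)^{-1}$ and $(t-\theta_a)^{-k-1}$. In each case $gQ$ is a polynomial of degree at most $3m+3$. The claim follows from (3). ∎

### 4.2 From Resolvents to Tangents

Suppose that all degrees in $G$ are 1 or 2. Each component $K$ that is not 2-regular is then of one of two kinds, and we give it an *index* $N_K$ and a *weight* $w_K$.

- A loop-free path with $n\ge2$ nodes has index $n+1$ and weight 1.
- A path with $n\ge1$ nodes and a loop at one end has index $2n+1$ and weight $1/2$.

Define
$$R_G(t)=2|V|-\tfrac12\sum_vd(v)-(t-2)F_G(t).$$

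**Lemma 3 (App. A.1).** *If all degrees in $G$ are 1 or 2, then $G$ is admissible and*
$$R_G(2\cos2\omega)=\sum_Kw_K\frac{\tan(N_K\omega)}{\tan\omega},\qquad R_G(-2)=\sum_{K:\ N_K\text{ odd}}\frac{w_K}{N_K}.$$
*Here $K$ ranges over the components that are not 2-regular, and the first equation is an identity of meromorphic functions.*

The next lemma lets us separate the summands.

**Lemma 4 (App. A.2).** *For every $k\ge0$, the matrix $\Theta_k=\big(\tan^{(k)}(\pi aj/p)\big)_{1\le a,j\le m}$ is invertible.*

### 4.3 From Tangents to Diophantine Equations

**Proof of Theorem 1.** We build the graph condition in four stages. Each stage uses functions that are readable on the graphs left by the earlier stages.

*Stage 1: degrees.* By Lemma 2 we can require
$$\sum_v(d(v)-1)(d(v)-2)=0 .$$
Degrees are integers, so every summand is non-negative. The equation therefore says that all degrees are 1 or 2.

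*Stage 2: parity.* On the remaining graphs, $R_G(-2)$ is readable by Lemma 2 and rational by Lemma 3. We require $R_G(-2)=0$. By Lemma 3, this says that all indices are even. Every component is now either 2-regular or a loop-free path of even index $N\ge4$.

*Stage 3: one path for each unknown.* Put $T_G(\omega)=\tan\omega\cdot R_G(2\cos2\omega)$. By the product and chain rules and Lemma 2, the numbers $T_G^{(k)}(\omega_a)$ are readable for $k\le2$. On the remaining graphs, Lemma 3 gives
$$T_G^{(k)}(\omega_a)=\sum_{\text{paths }K}N_K^{\,k}\,\tan^{(k)}(\pi aN_K/p).\tag{4}$$
For $1\le j\le m$, let $\delta_j$ be the number of paths with index $\equiv j$ minus the number of paths with index $\equiv-j\pmod p$. The tangent is odd and $\pi$-periodic, so for $k=0$ equation (4) reads
$$\big(T_G(\omega_a)\big)_a=\Theta_0\,(\delta_j)_j .$$
By Lemma 4, each $\delta_j$ is readable. We require
$$\sum_v(2-d(v))=2m\qquad\text{and}\qquad\delta_1=\dots=\delta_m=1 .$$
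The first equation says that there are exactly $m$ paths. The others force a path in each of the residue classes $1,\dots,m$. Together, they hold exactly if the indices of the paths can be listed as $N_1,\dots,N_m$ with $N_j\equiv j\pmod p$.

*Stage 4: arithmetic.* On the remaining graphs, (4) becomes
$$\big(T_G^{(k)}(\omega_a)\big)_a=\Theta_k\,\big(N_j^{\,k}\big)_j\qquad(k=0,1,2).$$
By Lemma 4, the functions $1$, $N_j$ and $N_j^2$ are readable for each $j$. Let $r_j$ be the least even integer with $r_j\ge4$ and $r_j\equiv j\pmod p$. Then $N_j=r_j+2p\,n_j$ for a unique $n_j\in\mathbb N$. Both $n_j$ and $n_j^2$ are linear combinations of $1$, $N_j$ and $N_j^2$, so they are readable too.

We add the equations (1) to the graph condition. Finally, we write $n_1=\sum_i\gamma_iS_i$ with rational $\gamma_i$ and add the node equation $y=\sum_i\gamma_i\odot^iz$. This completes $\mathcal L_E$.

In every model, $(n_1,\dots,n_m)$ solves (1), and hence $\Sigma y=n_1\in E$. Conversely, let $(n_1,\dots,n_m)$ solve (1), and take the disjoint union of the $m$ loop-free paths with indices $r_j+2p\,n_j$. By Lemma 3 it is admissible, so (2) has a solution. It satisfies the equations of all four stages, and $\Sigma y=n_1$. ∎

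**Proof of Corollaries 1 and 2.** Fix an undecidable recursively enumerable set $E$. Write the node condition of $\mathcal L_E$ as $Bx+C\odot x=c$. Write its graph condition, together with $\Sigma y=n$, as $H\sum_vx(v)=e$. Only $e$ depends on $n$. The first output of the network in Corollary 1 is zero exactly if the node condition holds everywhere. So $(0,e)$ is reachable exactly if $n\in E$.

Every variable of $\mathcal L_E$ equals $f(\odot)z$ for some $f\in\mathbb Q[t]$. If $Q(A)$ is invertible, the graph equations therefore have the form stated in Corollary 2. It remains to check that $Q(A)$ is invertible on our witnesses. A loop-free path of index $N$ has the eigenvalues $2\cos(l\pi/N)$ for $0<l<N$. None of them is $-2$. Equality with $\theta_a$ would give $lp=2aN$, which is impossible because $p\nmid 2aN$. ∎

## 5 The Impossibility of Solving Homogeneous or Local Convex Programs

For Theorem 2 we first reduce PCP to convex programs in which certain variables are promised to have disjoint supports. We then enforce this promise in each of the two fragments.

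### 5.1 From PCP to Sorted Programs

In a *sorted program*, every variable has a *sort* from a finite set. A *sorted model* is a model together with pairwise disjoint node sets $V_q$, one for each sort $q$, such that every variable of sort $q$ is non-negative and vanishes outside $V_q$.

Let $P$ consist of five pairs $(\alpha_i,\beta_i)$ of words over $\{1,2\}$. It is undecidable whether $P$ has a solution, that is, a non-empty sequence $i_1,\dots,i_l$ with $\alpha_{i_1}\cdots\alpha_{i_l}=\beta_{i_1}\cdots\beta_{i_l}$ (Neary, 2015). We encode a word $w$ by $[w]=\sum_h w_h3^{-h}\in[0,1)$. This encoding is injective and satisfies $[\alpha w]=[\alpha]+3^{-|\alpha|}[w]$.

Each pair $(\alpha,\beta)$ yields three *instructions* $I$. Each instruction is a linear map $M_I$ with non-negative coefficients:
$$(u,a,b,c)\mapsto\big(u,\ [\alpha]u+3^{-|\alpha|}a,\ [\beta]u+3^{-|\beta|}b,\ \kappa c\big)\qquad\text{for }\kappa\in\{2,\tfrac13\},$$
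$$(u,a,b,c)\mapsto\big(u,\ [\alpha]u,\ [\beta]u,\ u\big)\qquad\text{(restart)}.$$

The sorts are $0$ and the 45 pairs $(j,I)$, where $j\in\mathbb Z_3$ is called the *phase*. We identify these pairs with the numbers $2,\dots,46$.

For each sort $q=(j,I)$, the program $\mathcal L_P$ has variables $x_q=(u_q,a_q,b_q,c_q)$ of sort $q$, subject to
$$a_q\le u_q,\quad b_q\le u_q,\quad u_q\le c_q\le6u_q,\quad\text{and }a_q=b_q\text{ if $I$ is a restart}.\tag{5}$$
Put $X_j=\sum_Ix_{(j,I)}$ and $Y_j=\sum_IM_Ix_{(j,I)}$. Let $U_j$ be their common first coordinate, and let $U=U_0+U_1+U_2$.

For terms $s$ and $t$, let $s\doteq_jt$ denote the equation $s=t+\sum_qw_q$. Here $q$ ranges over 0 and all sorts whose phase is not $j$, and each $w_q$ is a fresh variable of sort $q$. In a sorted model, this equation implies $s=t$ on $W_j=\bigcup_IV_{(j,I)}$. The remaining conditions of $\mathcal L_P$ are
$$\odot Y_{j-1}\doteq_jX_j\ \text{ (coordinatewise)},\qquad\odot U_{j+1}\doteq_jU_j\qquad(j\in\mathbb Z_3).\tag{6}$$

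Consider a cycle whose nodes carry non-zero sorts. An *extension* of it is a graph with a node set $V_0$ such that deleting $V_0$ leaves one or more disjoint copies of the cycle, and every node of $V_0$ has at most two neighbours outside $V_0$. For $q\neq 0$, the set $V_q$ consists of the cycle nodes of sort $q$.

**Lemma 5.**

1. *If $\mathcal L_P$ has a sorted model in which $U$ is not identically zero, then $P$ is solvable.*
2. *If $P$ is solvable, there is a cycle such that each of its extensions carries a sorted model with these properties: $U=1$ on the cycle nodes, all values are at most 12, and nodes of $V_0$ with the same neighbours have the same label.*

*Proof.* (1) Suppose $U_j(v)>0$, so that $v\in W_j$. By the second equation in (6), $v$ has a neighbour $w$ with $0<U_{j+1}(w)\le U_j(v)$. Then $w\in W_{j+1}$, and the first equation gives
$$U_{j+1}(w)=\odot U_j(w)\ge U_j(v).$$
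So equality holds, and $U_j$ vanishes at all other neighbours of $w$. By (5), $Y_j$ vanishes there as well. Hence $X_{j+1}(w)=M_IX_j(v)$, where $(j,I)$ is the sort of $v$.

Iterating the step from $v$ to $w$ in a finite graph leads into a cycle. Along it, $u$ is a positive constant and $c>0$. The cycle contains a restart, since no non-empty product of factors $2$ and $1/3$ equals 1. Follow the cycle from one restart up to the next, which may be the same node. The instructions on the way prepend a non-empty sequence of pairs to two empty words, whose codes are $a/u$ and $b/u$. By (5), the two words are equal on arrival. This is a solution of $P$.

(2) Let $i_1,\dots,i_l$ be a solution. With $u=1$, execute the restart for pair $i_l$ and then non-restart instructions for the pairs $i_{l-1},\dots,i_1$. Choose $\kappa=2$ if $c\le3$ and $\kappa=1/3$ otherwise, so that $c$ stays in $[1,6]$. The last state has $a=b$ and may therefore serve as the input of the restart.

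Repeat this sequence three times around a cycle with $3l$ nodes, whose phases are $0,1,2,0,1,2,\dots$. A node of sort $q$ stores the input of its instruction in $x_q$. In any extension, (5) holds, and the two sides of each relation $\doteq_j$ in (6) agree on $W_j$. At a node outside $W_j$, the right side is 0 and the left side lies in $[0,12]$. We give this value to the variable $w_q$ of the node's own sort. The stated properties follow. ∎

### 5.2 From Sorted Programs to Convex Programs

Both reductions use the same device. A node sends a value $y$ to $k$ private neighbours and collects it again, obtaining $ky$. The linear requirement that the result be $qy$ then means that $y=0$ or $k=q$.

**Proof of Theorem 2(a).** Call a node *pendant* if it has degree 1 and its neighbour has degree at least 2. Let $V_0$ be the set of pendant nodes. Let $k(v)$ be the number of pendant neighbours of $v$, and put $V_q=\{v\mid k(v)=q\}$ for $q\ge2$. No two pendant nodes are adjacent, so these sets are pairwise disjoint.

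We extend $\mathcal L_P$ by the graph equation $\Sigma U=1$. For each variable $y$ of sort $q\ge2$ we add fresh variables $y',y''$ of sort 0 and the conditions
$$y\ge0,\qquad\odot y=y'+\odot y'',\qquad\odot y'=qy.\tag{7}$$
For each variable $y$ of sort 0, including the fresh ones, we add
$$y\ge0,\qquad2y\le\odot\odot y,\qquad\Sigma\odot y=\Sigma y.\tag{8}$$
Forgetting the sorts, we obtain a convex homogeneous program.

Consider a model of it. The inequalities in (8) force $y=0$ at isolated nodes. They also force $y=0$ at a node of degree 1 whose neighbour has degree 1, because $\odot\odot y=y$ there. The graph equation in (8) reads $\sum_v(d(v)-1)y(v)=0$, and so it forces $y=0$ at nodes of degree at least 2. Thus all variables of sort 0 vanish outside $V_0$.

Now let $y$ have sort $q\ge2$, and let $w$ be pendant with neighbour $v$. Since $y''(v)=0$, (7) gives $y'(w)=y(v)$. Hence $\odot y'(v)=k(v)y(v)$ at every node $v$, and the last equation of (7) forces $y$ to vanish outside $V_q$. The model is therefore sorted, and $P$ is solvable by Lemma 5(1).

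Conversely, let $P$ be solvable. Take the cycle of Lemma 5(2), attach $q$ leaves to each node of sort $q$, and take the sorted model on this extension. For each $y$ of non-zero sort and each leaf $w$ at a node $v$, put
$$y'(w)=y(v),\qquad y''(w)=\odot y(v)/k(v).$$
Let $y'$ and $y''$ vanish on the cycle. Then (7) holds. Condition (8) holds because every cycle node has at least two leaves, all with the same label. Scaling all labels gives $\Sigma U=1$. The degree is at most 48. ∎

**Proof of Theorem 2(b).** Let $D=47$. We extend $\mathcal L_P$ by unsorted variables $o,r,s$ and the conditions
$$o=1,\quad r=\odot o-D,\quad s=2-\odot r,\quad r\ge0,\quad s\ge0,\quad r+s\le1,\quad U=r.\tag{9}$$
For each $y$ of sort 0 we add $0\le y\le12(1-r)$. For each $y$ of sort $q\ge2$ we add a fresh variable $y'$ and the conditions
$$0\le y\le12r,\quad0\le y'\le12s,\quad|y'-\odot y|\le24(1-s),\quad|\odot y'-qy|\le12D(1-r).\tag{10}$$
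The result is a convex local program.

In any model, $r$ and $s$ are integer-valued, so they take values in $\{0,1\}$. Since $\odot r\ge1$, the function $U=r$ is not identically zero. Put $V_0=\{v\mid r(v)=0\}$ and $V_q=\{v\mid r(v)=1,\ \odot s(v)=q\}$. Variables of sort 0 vanish outside $V_0$.

Let $y$ have sort $q\ge2$, and let $r(v)=1$. If $w$ is a neighbour of $v$ with $s(w)=1$, then $v$ is the only neighbour of $w$ with $r=1$. So (10) gives $y'(w)=y(v)$. At all other neighbours of $v$ we have $y'=0$. The last condition in (10) now yields $\odot s(v)\cdot y(v)=q\,y(v)$. Hence $y$ vanishes outside $V_q$, and $P$ is solvable by Lemma 5(1).

Conversely, let $P$ be solvable, and take two copies of the cycle of Lemma 5(2). For each cycle node of sort $q$, give each of its two copies $q$ *private* neighbours, and give the two copies $D-1-q$ *common* neighbours. Now take $D(D-1)$ disjoint copies of this graph. Group the copies of each private node into cliques of size $D$, and those of each common node into cliques of size $D-1$.

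In the resulting extension, cycle nodes have degree $D+1=48$ and all other nodes have degree $D$. So $r$ is the indicator of the cycle nodes and $s$ is the indicator of the private nodes. The sorted model of Lemma 5(2) satisfies (9) and the bounds for sort 0. With $y'=s\cdot\odot y$, it also satisfies (10). ∎

## 6 Solving Homogeneous or Local Linear Equations Is Possible

Write the node condition as $Bx+C\odot x=c$, and let $X$ be the matrix whose columns are the node labels. The condition then reads $BX+CXA=c\mathbf 1^\top$. Fix an orthonormal eigenbasis of $A$. The condition is equivalent to
$$(B+\lambda C)\,Xw=(\mathbf 1^\top w)\,c\qquad\text{for every basis vector $w$, with eigenvalue $\lambda$.}\tag{11}$$
The vectors $Xw$ can be chosen independently of each other.

Both algorithms rely on the following way of turning a matrix into a graph.

**Lemma 6.** *Let $M$ be a symmetric matrix over $\mathbb N$ with finite index set $J$. There is a loop-free graph whose nodes are partitioned into classes $(Z_i)_{i\in J}$ of equal positive size such that every node in $Z_i$ has exactly $M_{ij}$ neighbours in $Z_j$.*

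*Proof.* Choose $L$ larger than all entries of $M$, and put $Z_i=\{i\}\times\mathbb Z_L\times\{0,1\}$. Join $(i,h,0)$ to $(j,h',1)$ if $(h+h')\bmod L<M_{ij}$. ∎

Let $\mathbb T$ be the set of totally real algebraic integers, that is, the roots of monic integer polynomials all of whose roots are real.

**Lemma 7 (App. A.3).** *A number is a main eigenvalue of some graph if and only if it lies in $\mathbb T$.*

**Proof of Theorem 3(a).** Here $c=0$, and the sum of all labels is $X\mathbf 1=\sum_w(\mathbf 1^\top w)Xw$. By (11), the sums attainable on a given graph form the space $\sum_{\lambda\text{ main}}\ker(B+\lambda C)$. By Lemma 7 and closure under disjoint unions, the sums attainable on some graph form the space
$$\mathcal W=\sum_{\lambda\in\mathbb T}\ker(B+\lambda C).$$

We compute a spanning set of $\mathcal W$. The Smith normal form of $B+tC$ over $\mathbb Q[t]$ provides polynomial vectors $v_i(t)$ and polynomials $f_i(t)$, possibly zero, such that for every real $\lambda$,
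$$\ker(B+\lambda C)=\operatorname{span}\{v_i(\lambda)\mid f_i(\lambda)=0\}.$$
If $f_i=0$, the values of $v_i$ on the infinite set $\mathbb T$ span the same space as the coefficient vectors of $v_i$. If $f_i\ne0$, it has finitely many roots, and factoring it shows which of them lie in $\mathbb T$.

So $\mathcal W$ has a computable finite spanning set with real algebraic entries. Whether $\mathcal W$ contains a point satisfying the graph condition is then decided by linear algebra over a number field. ∎

**Proof of Theorem 3(b).** By (11), a graph carries a model exactly if all its main eigenvalues lie in
$$\Lambda=\{\lambda\in\mathbb R\mid c\in\operatorname{im}(B+\lambda C)\}.$$
Membership in $\Lambda$ depends only on which minors of the matrix $(B+\lambda C\mid c)$ vanish. Hence $\Lambda$ is either cofinite or the set of real roots of a monic $h\in\mathbb Q[t]$. Factoring the minors tells us which case holds and yields $h$.

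If $\Lambda$ is cofinite, it contains some $n\in\mathbb N$. The complete graph $K_{n+1}$ has no other main eigenvalue, so the program has a model.

Otherwise we must decide whether some graph satisfies $h(A)\mathbf 1=0$. Write $h=t^k+\sum_{i<k}h_it^i$. If $k=0$ there is no such graph, so let $k\ge1$. By the Perron–Frobenius theorem, the spectral radius of a graph is a main eigenvalue. It is also at least the square root of the maximum degree. So the roots of $h$ yield a computable bound $\Delta\ge1$ on the degree of any solution.

Colour each node $v$ with the vector $((A^i\mathbf 1)(v))_{i<k}$. This shows that the solutions are exactly the graphs of degree at most $\Delta$ that have a colouring $\tau:V\to\{1\}\times\{0,\dots,\Delta^k\}^{k-1}$ with
$$\odot\tau_i=\tau_{i+1}\quad(i<k-1),\qquad\odot\tau_{k-1}=-\sum_{i<k}h_i\tau_i.\tag{12}$$

A *star* $\xi$ consists of a centre colour and a multiset of at most $\Delta$ neighbour colours that together satisfy (12). There are finitely many stars. Let $\xi(b)$ be the multiplicity of the neighbour colour $b$. We claim that a solution graph exists exactly if there are numbers $n_\xi\in\mathbb N$, not all zero, with
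$$\sum_{\xi\text{ with centre }a}n_\xi\,\xi(b)=\sum_{\xi\text{ with centre }b}n_\xi\,\xi(a)\qquad\text{for all colours }a\ne b.\tag{13}$$

Given a solution graph, let $n_\xi$ count the nodes with star $\xi$. Both sides of (13) then count the edges between the colours $a$ and $b$.

Conversely, take $n_\xi$ copies of each star $\xi$. For $a\neq b$, (13) lets us pair the half-edges from colour $a$ to colour $b$ with those from $b$ to $a$. For distinct copies $i,j$, let $M_{ij}$ be the number of pairs joining them. Let $M_{ii}$ be the number of half-edges of copy $i$ that lead to its own colour. Lemma 6 turns $M$ into a coloured graph satisfying (12).

Since (13) is a homogeneous linear system, the existence of the $n_\xi$ is decided by linear programming. ∎

## 7 Summary and Applicability of Results

We proved that GLP is undecidable for systems of linear equations and determined the status of every fragment in Table 1. Summation over an unknown graph is thus enough to make formal verification impossible, even if the network does no logical reasoning.

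**Dependency on the GNN model.** Corollary 1 applies to every architecture that can sum labels over neighbourhoods and over the graph, and can detect a non-zero residual. Corollaries 2 and 3 show that linearity or convexity in the input features does not guarantee verifiability. All of this concerns exact arithmetic and unnormalised sums. The filters of Corollary 2 have their poles in $[-2,2]$, and our argument depends on this. It does not cover filters whose poles lie outside the spectral range of the input graphs.

**Dependency on the specifications.** The degree bound in Theorem 1 is optimal. There are only three connected graphs of degree at most 1. For a convex program, the label sums attainable on each of them form a computable polyhedron $\Pi$, and those attainable on $n\ge1$ copies form $n\Pi$. Satisfiability over graphs of degree at most 1 therefore reduces to mixed-integer linear programming. We have not optimised the bound 48 in Theorem 2. Finally, the witnesses in Theorem 1 are disconnected, and we do not know whether equational GLP is decidable over connected graphs.

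## A Proof Details

### A.1 Proving the Tangent Formula

**Proof of Lemma 3.** Both $F_G$ and $R_G$ are additive over components, so we may assume that $G$ is connected. If $G$ is 2-regular, then $F_G(t)=|V|/(t-2)$. Hence $R_G=0$ and $G$ is admissible.

Let $G$ be the loop-free path with nodes $1,\dots,N-1$, and let $t=2\cos2\omega$ for generic $\omega$. The numbers
$$y_i=\frac1{t-2}\left(1-\frac{\cos((2i-N)\omega)}{\cos N\omega}\right)$$
satisfy $y_0=y_N=0$ and $ty_i-y_{i-1}-y_{i+1}=1$. Thus $(y_1,\dots,y_{N-1})^\top=(tI-A)^{-1}\mathbf 1$. We have
$$\sum_{i=1}^{N-1}\cos((2i-N)\omega)=\frac{\sin((N-1)\omega)}{\sin\omega}=\sin N\omega\cot\omega-\cos N\omega,$$
and therefore
$$(t-2)F_G(t)=N-\frac{\tan N\omega}{\tan\omega}.\tag{14}$$
Since $2|V|-\frac12\sum_vd(v)=2(N-1)-(N-2)=N$, the first formula of the lemma follows.

Next let $G$ be a path with $n$ nodes and a loop at node $n$, and put $N=2n+1$. Then $y_{n+1}=y_n$, so $(y_1,\dots,y_n)$ solves $(tI-A)y=\mathbf 1$ on $G$. Hence $|V|$, $\sum_vd(v)$ and $F_G$ are each half of their values on the loop-free path of index $N$. This gives the weight $1/2$.

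As $\omega\to\pi/2$, the quotient $\tan N\omega/\tan\omega$ tends to $0$ for even $N$ and to $1/N$ for odd $N$. This proves the second formula and shows that $-2$ is not a pole of $F_G$. Finally, $\cos N\omega_a\ne0$, because $2aN/p$ is never an odd integer. By (14), no $\theta_a$ is a pole of $F_G$. So $G$ is admissible. ∎

### A.2 Proving That the Tangent Matrices Are Invertible

**Proof of Lemma 4.** Let $\Gamma=(\mathbb Z/p\mathbb Z)^\times$ and $\varepsilon=(-1)^{k+1}$. The function $g(n)=\tan^{(k)}(\pi n/p)$ is well defined on $\Gamma$ and satisfies $g(-n)=\varepsilon g(n)$. For a character $\chi$ of $\Gamma$, put $\hat g(\chi)=\sum_{n\in\Gamma}\chi(n)g(n)$.

We first show that $\hat g(\chi)\ne0$ whenever $\chi(-1)=\varepsilon$. The identity $\tan x=\cot x-2\cot2x$ gives
$$\hat g(\chi)=\big(1-2^{k+1}\overline{\chi(2)}\big)\sum_{n=1}^{p-1}\chi(n)\cot^{(k)}(\pi n/p).$$
The first factor is non-zero because $|\chi(2)|=1$. For the second factor, differentiate the expansion $\cot x=\sum_{l\in\mathbb Z}(x+l\pi)^{-1}$, summed symmetrically, $k$ times. Regarding $\chi$ as a Dirichlet character modulo $p$, we obtain
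$$\sum_{n=1}^{p-1}\chi(n)\cot^{(k)}(\pi n/p)=(-1)^kk!\Big(\frac p\pi\Big)^{k+1}\sum_{h\ne0}\frac{\chi(h)}{h^{k+1}}=2(-1)^kk!\Big(\frac p\pi\Big)^{k+1}L(k+1,\chi).$$
For $k\ge1$, the Euler product shows that $L(k+1,\chi)\ne0$. For $k=0$, the character $\chi$ is odd and hence non-principal, so $L(1,\chi)\ne0$ by Dirichlet's theorem.

Now suppose that $\Theta_k\gamma=0$. Extend $\gamma$ from $\{1,\dots,m\}$ to $\Gamma$ by $\gamma(-j)=\varepsilon\gamma(j)$. Then $\sum_{j\in\Gamma}\gamma(j)g(aj)=0$ for all $a\in\Gamma$. Multiplying by $\chi(a)$ and summing over $a$ gives
$$\hat g(\chi)\sum_{j\in\Gamma}\gamma(j)\overline{\chi(j)}=0 .$$
If $\chi(-1)=\varepsilon$, the sum vanishes because $\hat g(\chi)\neq0$. If $\chi(-1)=-\varepsilon$, it vanishes because the terms for $j$ and $-j$ cancel. So $\gamma$ is orthogonal to all characters of $\Gamma$, and hence $\gamma=0$. ∎

### A.3 Proving That Every Totally Real Algebraic Integer Is a Main Eigenvalue

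**Proof of Lemma 7.** Every eigenvalue of a symmetric integer matrix lies in $\mathbb T$. Conversely, every $\lambda\in\mathbb T$ is an eigenvalue of the adjacency matrix $A_0$ of some finite graph (Estes, 1992; Salez, 2015). We modify this graph so that $\lambda$ becomes main.

Conjugating $A_0$ by a suitable diagonal matrix of signs gives a symmetric matrix $M_0$ with entries in $\{0,\pm1\}$ that has a non-negative $\lambda$-eigenvector $w\ne0$. Put
$$x=(w,w,-w),\qquad z=(\mathbf 1,\mathbf 1,2\cdot\mathbf 1),\qquad M=(M_0\oplus M_0\oplus M_0)+zz^\top .$$
All entries of $zz^\top$ are at least 1, so $M$ is a symmetric matrix over $\mathbb N$. Since $z^\top x=0$, we have $Mx=\lambda x$. Moreover, $\sum_ix_i=\sum_iw_i>0$.

Apply Lemma 6 to $M$ and give every node in $Z_i$ the value $x_i$. This defines a $\lambda$-eigenvector of the resulting graph. The classes have equal size, so the sum of its entries is positive, and $\lambda$ is main. ∎
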